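# The Limits of Finite Recall in Uncoupled Dynamics

Claude

*Autonomous unpublished manuscript*

#### Abstract

Hart and Mas-Colell showed that uncoupled stationary strategies with finite recall cannot guarantee convergence of the behavior probabilities to a Nash $\varepsilon$-equilibrium when $\varepsilon$ is small. We ask how large $\varepsilon$ may be. With $N$ players, payoffs in $[0,1]$, and a large enough common number $m$ of actions, the impossibility holds for every $\varepsilon<1-1/N$, even without stationarity. For two players this bound is exact; for more players the distance of the threshold from $1$ is determined within a factor of $e$. For automata, $1-1/N$ is the exact point at which the required memory, for fixed $N$, jumps from one period to order $\log m$ periods. In contrast, if behavior need only stay in the *set* of approximate equilibria, then finite recall achieves $\varepsilon=6/7$ for any numbers of players and actions.

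*Journal of Economic Literature* Classification Numbers: C72, C73, D83.

*Keywords*: uncoupled dynamics, approximate equilibrium, finite recall, finite memory, lower bounds

## 1 Introduction

In an *uncoupled* dynamic each player observes the play but knows only his own payoff function. Hart and Mas-Colell (2004, 2006) study such dynamics when the players recall a bounded number of periods. They find that pure Nash equilibria can be reached when they exist, and that long-run frequencies can be made to converge to approximate mixed equilibria. Their Theorem 6 shows that the same cannot be done for the *behavior probabilities*, the mixed actions used period by period.

That theorem concerns small $\varepsilon$: its proof requires all Nash $\varepsilon$-equilibria of a certain game to be completely mixed. It leaves open whether finite recall can always bring behavior to rest at a moderately good approximation.

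We show that it cannot. Normalize payoffs to $[0,1]$, so that every profile is a Nash $1$-equilibrium. If there are $N$ players, each with the same sufficiently large number of actions, then the impossibility holds for every $\varepsilon<1-1/N$. The recall may have any finite length, and the strategies may depend on calendar time. Hence no $\varepsilon<1$ can be guaranteed in games of all sizes. For two players the threshold is exactly $1/2$. One period of recall attains it, and no longer recall improves on it.

The reason is that a player with finite recall has few mixed actions to which he can converge, at most one for each action combination. The main work is to construct games in which no such short lists, drawn up by the players from their own payoffs, contain a Nash $\varepsilon$-equilibrium.

We then examine two ways around this result. The first replaces recall by memory, that is, by finite automata. One period's worth of memory attains $1-1/N$, while any fixed smaller $\varepsilon>0$ takes order $\log m$ periods' worth, where $m$ is the number of actions. The second asks only that behavior eventually remain in the set of Nash $\varepsilon$-equilibria. Finite recall then attains $\varepsilon=6/7$ however many players there are. Thus, with eight or more players and many actions, behavior can be confined to a set of approximate equilibria although it cannot be made to converge to a member of that set.

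Section 2 contains the definitions. Sections 3, 4, and 5 treat finite recall, finite memory, and convergence to a set. Section 6 discusses earlier work and what remains open. The games behind the lower bounds are constructed in the Appendix.

## 2 The Setting

Each player $i=1,\dots,N$, where $N\ge2$, has a finite set $A^i$ of at least two actions. Put $A=\prod_iA^i$. A *game* is a list of payoff functions $u^i:A\to[0,1]$, extended multilinearly. A *profile* is an element $x$ of $\prod_i\Delta(A^i)$. We write $x(a)=\prod_ix^i(a^i)$, and identify an action with the point mass on it. Logarithms are to base $2$.

The *slack* of player $i$ at $x$ is one minus his best gain from deviating:
$$s^i(x):=1-\Big[\max_{b\in A^i}u^i(b,x^{-i})-u^i(x)\Big]=\min_{b\in A^i}\sum_{a\in A}x(a)\big[1+u^i(a)-u^i(b,a^{-i})\big].$$
Thus $x$ is a *Nash $\varepsilon$-equilibrium* if $s^i(x)\ge1-\varepsilon$ for all $i$. We have $s^i(x)\ge u^i(x)$, and $s^i(x)=1$ when $i$ is best-replying. All terms in the last sum are nonnegative, so for $c\geq 0$,
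$$x(a)\ge c\,y(a)\ \text{ for all }a\in A\quad\Longrightarrow\quad s^i(x)\ge c\,s^i(y).\tag{1}$$

The game is played at $t=1,2,\dots$, and the realized combination $a(t)$ is publicly observed. An *uncoupled strategy mapping* prescribes to player $i$ the mixed action
$$x^i_t=f^i_t\big(a(1),\dots,a(t-1);u^i\big).$$
The mapping may depend on the action sets. It has *$R$-recall* if, for $t>R$, only the last $R$ combinations enter $f^i_t$. It is also *stationary* if these functions do not depend on $t$.

The profiles $x_t$ are the *behavior probabilities*. We say that they *converge to a Nash $\varepsilon$-equilibrium* if $\lim_tx_t$ exists and is a Nash $\varepsilon$-equilibrium. The limit may depend on the history. Almost sure convergence to a point is the notion adopted by Hart and Mas-Colell (2004, Section 5(a)).

## 3 Finite Recall

Our main result is the following.

**Theorem 1** *For every $N\ge2$ and $\varepsilon<1-1/N$ there is an $m_0$ with the following property. If each player has $m\ge m_0$ actions, then for every uncoupled strategy mapping with finite recall, stationary or not, there is a game with payoffs in $\{0,1\}$ in which the behavior probabilities converge to a Nash $\varepsilon$-equilibrium with probability zero.*

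Note that $m_0$ does not depend on the length of the recall.

The theorem rests on a static result. A *menu system of size $K$* assigns to each player $i$ and each payoff function $u^i$ a set $X^i(u^i)\subset\Delta(A^i)$ of at most $K$ mixed actions. Their supports are unrestricted.

**Proposition 2** *For every $N\ge2$ and $\varepsilon<1-1/N$ there are $c>0$ and $m_1$ with the following property. If each player has $m\ge m_1$ actions, then for every menu system of size at most $m^{c\log m}$ there is a game with payoffs in $\{0,1\}$ in which $\prod_iX^i(u^i)$ contains no Nash $\varepsilon$-equilibrium.*

The proof is in the Appendix.

**Proof of Theorem 1.** Let the recall be $R$. For every $i$, $u^i$, and $a\in A$, use compactness to choose times $R<t_1<t_2<\cdots$ along which $f^i_{t_n}(a,\dots,a;u^i)$ converges. Call the limit $\bar f^i(a;u^i)$, and put
$$X^i(u^i):=\{\bar f^i(a;u^i):a\in A\}.$$
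We claim that in every game, almost surely, if $x_t$ converges then its limit lies in $\prod_iX^i(u^i)$.

Fix the game, $i$, and $a$, with the corresponding times $t_n$. Let $C_a$ be the event that $x_t$ converges to a limit $x$ with $x(a)>0$. For $0\le l\le R$, let $E(n,l)$ be the event that $a$ is played in each of the $l$ periods beginning with period $t_n-R$.

Almost surely on $C_a$, the event $E(n,l)$ occurs for infinitely many $n$. This is trivial for $l=0$. Assume it for some $l<R$. Given the history before period $t_n-R+l$, the probability of $E(n,l+1)$ is
$$\mathbf 1_{E(n,l)}\;x_{t_n-R+l}(a).$$
The sum of these probabilities over $n$ is almost surely infinite on $C_a$. Lévy's conditional Borel–Cantelli lemma gives the assertion for $l+1$.

Taking $l=R$, we get $x^i_{t_n}=f^i_{t_n}(a,\dots,a;u^i)$ for infinitely many $n$. Hence $x^i=\bar f^i(a;u^i)$ almost surely on $C_a$. The finitely many events $C_a$ cover the event that $x_t$ converges, which proves the claim.

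The menus have size at most $|A|=m^N$. This is less than $m^{c\log m}$ for large $m$, so Proposition 2 supplies the required game. $\square$

A single period of recall already comes close to this bound.

**Proposition 3** *For any action sets there is an uncoupled, 1-recall, stationary strategy mapping under which, in every game, the behavior probabilities converge to a Nash $\varepsilon_N$-equilibrium, where*
$$\varepsilon_N:=1-\frac1N\Big(1-\frac1N\Big)^{N-2}.$$

**Proof.** Label one action of each player $0$, and break ties by a fixed order. Player $N$ always plays his best reply $b^N$ to $(0,\dots,0)$. Each player $i<N$ plays $0$ with probability $1-1/N$. With probability $1/N$ he plays his best reply to the combination in which $N$ repeats his last action and the remaining players play $0$.

Once $b^N$ has been observed, behavior is a constant profile $x$. Player $N$ is best-replying at $(0,\dots,0,b^N)$, which has probability at least $(1-1/N)^{N-1}\ge1-\varepsilon_N$. Player $i<N$ is best-replying at the combination obtained from it by inserting his best reply, which has probability at least $1-\varepsilon_N$. By (1), all slacks at $x$ are at least $1-\varepsilon_N$. $\square$

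Let $\varepsilon^*(N)$ be the infimum of those $\varepsilon$ for which, whatever the action sets, some uncoupled finite-recall mapping guarantees almost sure convergence of the behavior probabilities to a Nash $\varepsilon$-equilibrium. Since $(1-1/N)^{N-1}>1/e$, we have proved
$$\varepsilon^*(2)=\frac12,\qquad 1-\frac1N\le\varepsilon^*(N)<1-\frac1{e(N-1)}.\tag{2}$$

## 4 Finite Memory

Following Hart and Mas-Colell (2006), a strategy has *$R$-memory* if it is implemented by an automaton with at most $|A|^R$ states. The automaton starts in a specified state, plays a mixed action determined by its current state, and updates the state after observing $a(t)$. Uncoupledness means that the automaton of player $i$ depends only on $u^i$.

Hart and Mas-Colell (2006) show that, for every $\varepsilon>0$, some finite memory gives convergence of the behavior probabilities. Proposition 2 locates the value of $\varepsilon$ at which the memory must start to grow.

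**Theorem 4** *Fix $N\ge2$, and let each player have $m$ actions. Let $R(\varepsilon,m)$ be the least positive integer $R$ such that some uncoupled $R$-memory mapping guarantees, in every game, almost sure convergence of the behavior probabilities to a Nash $\varepsilon$-equilibrium.*

*(i) If $\varepsilon\ge1-1/N$, then $R(\varepsilon,m)=1$.*

*(ii) If $0<\varepsilon<1-1/N$ is fixed, then $R(\varepsilon,m)=\Theta(\log m)$ as $m\to\infty$.*

**Proof.** (i) We implement the profile of Briest, Goldberg, and Röglin (2008). Put $p_j=1/(N-j+1)$. Let $\xi^j(b^j)$ be the mixed action that plays $b^j$ with probability $p_j$, and $0$ otherwise.

The state of each automaton is a combination $b\in A$, initially $(0,\dots,0)$. Its coordinate $b^N$ records the last action of player $N$. For $j<N$, the coordinate $b^j$ records the last *nonzero* action of $j$. Player $N$ always plays a fixed best reply to $(0,\dots,0)$. Player $j<N$ plays $\xi^j(\beta^j)$, where $\beta^j$ is his best nonzero action, with ties broken by a fixed order, against
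$$\big(0,\dots,0,\ \xi^{j+1}(b^{j+1}),\dots,\xi^N(b^N)\big).\tag{3}$$

Once the coordinates above $j$ have stopped changing, $\beta^j$ is constant. Almost surely it is eventually played, and from then on $b^j=\beta^j$. By downward induction, behavior is eventually constant and equal to $x=(\xi^j(b^j))_j$.

For $j<N$, either $0$ or $\beta^j$ is a best reply to (3), and each has probability at least $p_j$. Player $N$ plays a best reply to (3) with probability $p_N=1$. By (1),
$$s^j(x)\ge p_j\prod_{l<j}(1-p_l)=\frac1N\qquad\text{for all }j.$$

(ii) The mixed actions attached to the states form a menu system of size $m^{NR}$. If $R\le(c/N)\log m$ and $m$ is large, Proposition 2 gives a game in which $x_t$ is never a Nash $\varepsilon$-equilibrium.

The upper bound is a standard exhaustive search. For fixed $N$ and $\varepsilon>0$ there is a $K=O(\log m)$ such that every game has a Nash $\varepsilon$-equilibrium whose probabilities are multiples of $1/K$ (Lipton, Markakis, and Mehta 2003; see also Briest, Goldberg, and Röglin 2008, Theorem 7).

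The players randomize uniformly for $K$ periods and record the play. Let $z$ be the profile of empirical marginals. In the next period, player $i$ plays $0$ if and only if $s^i(z)\ge1-\varepsilon$. If all play $0$, they keep the record and play $z$ forever. Otherwise they start again. Every round succeeds with the same positive probability, and at most $3|A|^K\le|A|^{K+1}$ states are used. $\square$

## 5 Convergence to a Set

We return to finite recall, but no longer require behavior to settle at one point. For small $\varepsilon$ this does not help, since the argument of Hart and Mas-Colell still applies. For large $\varepsilon$ it removes the dependence on the number of players.

**Theorem 5** *For any number of players and any action sets, there are an integer $R$ and an uncoupled, $R$-recall, stationary strategy mapping with the following property. In every game and from every initial history, almost surely $x_t$ is a Nash $6/7$-equilibrium for all large $t$.*

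The players will move periodically among several approximate equilibria, so that every possible realization of recent play identifies the cycle being followed. This requires approximate equilibria with disjoint supports. We first show that they exist unless a pure one does.

Put $\gamma=0.145$, and note that
$$(1-\gamma)(1-2\gamma)/4\ge\gamma,\qquad \gamma-0.001>1/7.\tag{4}$$
Call a profile *good* if all its slacks are at least $\gamma$.

For every player $j$ and action $d\in A^j$ there is a good profile $x\langle j,d\rangle$ in which the support of $j$ consists of $d$ and at most one other action. To obtain it, let the others play a Nash equilibrium of the game in which $j$ is held at $d$. Let $j$ mix equally between $d$ and a best reply to their play. By (1), all slacks are at least $1/2$.

**Proposition 6** *Suppose that every player has at least four actions. Then either there is a good pure profile, or there are a player $j$ and two good profiles in which the supports of $j$ are disjoint and have at most two elements each.*

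**Proof.** Assume that the second alternative fails. For each $j$, consider the supports of size at most two that $j$ has in good profiles. They intersect pairwise, and the profiles $x\langle j,d\rangle$ show that they cover $A^j$. A pairwise intersecting family of sets of size at most two either has a common element or is a triangle, and a triangle covers only three points. So there is an action $o^j$ such that:

$(\ast)$ *if $j$ uses at most two actions in a good profile, one of them is $o^j$.*

We will show that $o=(o^j)_j$ is good. Fix actions $z^j\ne o^j$, and let $y[j]$ denote the profile $y$ with $y^j$ replaced by $z^j$. Call $y$ *robust* if $s^k(y[j])\ge1/4$ for all $j\ne k$.

**Claim 1.** *If $y$ is robust, then $u^i(o^i,y[j]^{-i})>1/2$ and $u^i(o^i,y^{-i})>1/2$ for all $i\ne j$.*

Let $\hat y$ be $y$ with $y^j$ replaced by $(1-2\gamma)y^j+2\gamma z^j$. For $b\in A^i$ put
$$x_b:=\big((1-\gamma)z^i+\gamma b,\ \hat y^{-i}\big).$$
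As distributions on $A$, we have $x_b\ge(1-\gamma)(1-2\gamma)\,y[i]$. By (1) and (4), $s^k(x_b)\ge\gamma$ for every $k\ne i$.

If $b$ is a best reply to $\hat y^{-i}$, then also $s^i(x_b)\ge\gamma$. So $x_b$ is good, and $(\ast)$ shows that this best reply is $o^i$. If instead $b=z^i$, then $(\ast)$ shows that $x_b$ is not good, so $s^i(x_b)<\gamma$. The best reply $o^i$ therefore earns more than $1-\gamma$ against $\hat y^{-i}$. Equivalently,
$$(1-2\gamma)\big[1-u^i(o^i,y^{-i})\big]+2\gamma\big[1-u^i(o^i,y[j]^{-i})\big]<\gamma.$$
Both brackets are nonnegative and $1-2\gamma>2\gamma$, so both are less than $1/2$.

**Claim 2.** *The profile with components $(o^k+z^k)/2$ is robust.*

For a profile $w$, let $y=y(w)$ have components $(w^k+z^k)/2$, and define
$$B^k(w):=\{v\in\Delta(A^k):s^k(v,y[j]^{-k})\ge1/2\ \text{ for all }j\ne k\}.$$
This correspondence has convex values and a closed graph.

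Its values are also nonempty. Choose $b\in A^k$ and $j'\ne k$ to maximize $u^k(b,y[j']^{-k})$, and call the maximum $M$. For $j\ne j',k$, both $y[j]^{-k}$ and $y[j']^{-k}$ dominate one half of $y[j][j']^{-k}$, so their total variation distance is at most $1/2$. Thus $b$ earns at least $M-1/2$ against every $y[j]^{-k}$ with $j\neq k$, while no action earns more than $M$. Hence $b\in B^k(w)$.

Let $O^k$ be the open set of those $w$ for which $u^k(o^k,y[j]^{-k})>1/2$ for all $j\ne k$. On this set $o^k\in B^k(w)$. Put $C^k(w)=\{o^k\}$ on $O^k$, and $C^k(w)=B^k(w)$ elsewhere. Since $O^k$ is open and $C^k\subset B^k$, the graph of $C^k$ is closed.

Kakutani's theorem gives a $w$ with $w^k\in C^k(w)$ for all $k$. Player $k$ uses $w^k\in B^k(w)$ with probability $1/2$ in $y(w)$, so $y(w)$ is robust by (1). Claim 1 now gives $w\in O^k$ for every $k$. Hence $w=o$, which proves Claim 2.

To finish, let $y_\theta$ have components $(1-\theta)o^k+\theta z^k$, for $0\le\theta\le1/2$. The set of $\theta$ for which $y_\theta$ is robust is closed, and it contains $1/2$ by Claim 2. It is also relatively open. Indeed, the strict inequalities of Claim 1 persist at nearby $\theta'$, and they imply
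$$s^k(y_{\theta'}[j])\ge u^k(y_{\theta'}[j])\ge(1-\theta')/2\ge1/4\qquad(j\neq k).$$
So $y_0=o$ is robust. By Claim 1, $s^i(o)\ge u^i(o)>1/2$ for all $i$, and $o$ is good. $\square$

**Proof of Theorem 5.** Players with at most four actions always randomize uniformly, which gives them slack at least $1/4$. The others disregard these players' moves and average their own payoffs over them. If only one player remains, he plays a best action. We may therefore assume that there are at least two players and that all have at least five actions.

*Plans.* Call two profiles *disjoint* if their supports in $A$ are disjoint. Let $\mathcal V$ be the finite set of games whose payoffs are multiples of $0.001$ and that have no good pure profile. For $V\in\mathcal V$, take a player $j_V$ and profiles $x'_V,x''_V$ from Proposition 6. Let $E(V)$ consist of these two profiles and one profile $x\langle j,d\rangle$ of $V$ for each $j$ and $d$.

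For any $V,V'\in\mathcal V$, some member of $E(V)$ is disjoint from some member of $E(V')$. Indeed, choose an action $d$ of player $j_V$ that he uses in neither $x'_V$ nor $x''_V$. In the profile $x\langle j_V,d\rangle$ of $V'$ he uses at most one further action, so this profile is disjoint from $x'_V$ or from $x''_V$.

Assign distinct primes $p_V>2|E(V)|$ to the games in $\mathcal V$. For each $V$, form a sequence of period $p_V$ as follows. Position $0$ holds $x'_V$, positions $1,\dots,(p_V-1)/2$ hold $x''_V$, and the remaining positions list all of $E(V)$, with repetitions if needed. A *plan* $\xi=(\xi_t)_{t\in\mathbb Z}$ is a shift of one of these sequences, or a constant sequence of pure profiles.

Any two different plans are disjoint at some date:

- For plans from different games $V,V'$, the Chinese remainder theorem aligns two disjoint members of $E(V)$ and $E(V')$.
- For different shifts of one sequence, position $0$ of one of them is aligned with one of the positions $1,\dots,(p_V-1)/2$ of the other.
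- A pure profile is disjoint from every other pure profile, and from at least one of $x'_V,x''_V$.

Let $L$ be a common period of all plans. Say that $(a_1,\dots,a_n)$ *fits* $\xi$ if $\xi_t(a_t)>0$ for $t=1,\dots,n$. A sequence of length at least $L$ fits at most one plan.

Player $i$ *accepts* $\xi$ if $s^i(\xi_t)\ge1/7$ for all $t$. This depends only on $u^i$, and is unaffected by shifts. In every game some plan $\xi^*$ is accepted by all. To see this, round the payoffs to the nearest multiple of $0.001$. The rounded game has a plan made of good profiles, rounding changes slacks by at most $0.001$, and (4) applies.

*Strategies.* Take $R=2L+1$, and let the state be the play of the last $R$ periods.

- If the state fits a plan $\xi$ that $i$ accepts, he plays $\xi^i_{R+1}$.
- Otherwise he randomizes uniformly.

Whenever the state fits $\xi$, accepted or not, every combination in the support of $\xi_{R+1}$ has positive probability.

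*Convergence.* Divide the states into three regions:
$$\begin{aligned}
S_1&:=\{\text{the state fits a plan that all players accept}\},\\
S_2&:=\{\text{the state fits a plan that some player rejects}\},\\
S_3&:=\{\text{the state fits no plan}\}.
\end{aligned}$$
The region $S_1$ is closed, and behavior there is always a Nash $6/7$-equilibrium. The Markov chain is finite, so it suffices to show that $S_1$ can be reached from every state.

In $S_3$ everyone randomizes uniformly. With positive probability the play follows $\xi^*$ until the state fits some plan, which takes at most $R$ periods. So $S_1\cup S_2$ can be reached.

In $S_2$, let $i$ reject the plan $\xi$. Every plan has dates at which the support of $i$ is not all of $A^i$. With positive probability the play follows $\xi$ up to such a date, and then $i$ plays outside that support. The last $L+1$ combinations now fit no plan: the first $L$ of them determine the plan, and the last one violates it.

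This block remains within recall for $L$ more periods. During them everyone randomizes uniformly, so with positive probability the play follows $\xi^*$. From then on, as long as play follows $\xi^*$, the state fits either the corresponding shift of $\xi^*$ or no plan. In both cases play can continue along $\xi^*$. After $R$ periods of such play the state is in $S_1$. $\square$

For $N\ge8$ we have $6/7<1-1/N$. Theorems 1 and 5 therefore separate the two notions of convergence.

## 6 Discussion and Comments

**(a) Hart and Mas-Colell.** The idea of examining a history made of repetitions of one combination comes from the proof of their Theorem 6. They use it to compare two games. We use it to count a player's possible limits across all games. They also ask whether weaker notions of convergence would bring gains (2004, Section 5(a),(b)); Theorems 1 and 5 exhibit such a gain. Later work on minimal recall and memory includes Babichenko (2010) and Jaggard et al. (2014), who treat pure equilibria. We know of no earlier determination of the range of $\varepsilon$ in Theorem 6.

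**(b) The number $1-1/N$.** This number is known as the best guarantee for profiles with *bounded supports*. For two players see Althöfer (1994), Daskalakis, Mehta, and Papadimitriou (2006), and Feder, Nazerzadeh, and Saberi (2007). For $N$ players see Briest, Goldberg, and Röglin (2008) and Hémon, de Rougemont, and Santha (2008). The profiles in Theorem 4(i), and in Proposition 3 for $N=2$, are taken from this literature. So is the device of a game in which only one player can win, although each could win by deviating. Support bounds do not yield Theorem 1, since a finite-recall strategy may converge to a mixed action with any support.

**(c) Menus and communication.** Daskalakis and Papadimitriou (2009) prove a quasi-polynomial lower bound, for small $\varepsilon$, on search procedures whose candidates do not depend on the game. Our use of a hidden set of logarithmic size is in the same spirit. In Proposition 2 the candidates may depend arbitrarily on a player's own payoffs. By Theorem 4, both the range of $\varepsilon$ and the order of the exponent in that proposition are optimal.

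A protocol that exchanges $B$ bits, after which each player names his own mixed action, defines menus of size $2^{O(B)}$. So $\Omega(\log^2m)$ bits are needed for any fixed $\varepsilon<1-1/N$. This extends to randomized protocols with constant success probability, because the random game of the Appendix defeats any fixed menu system with probability tending to one. For two players and $0.382\le\varepsilon<1/2$, it matches the $O(\log^2m)$ protocol of Czumaj et al. (2015). Goldberg and Pastink (2014) had obtained the barrier $1/2$ for one-way communication. For small $\varepsilon$, much larger communication bounds are known (Babichenko and Rubinstein 2017; Göös and Rubinstein 2018).

**(d) What remains open.** For $N\ge3$ we have not found the exact value of $\varepsilon^*(N)$; the bounds in (2) determine $1-\varepsilon^*(N)$ within a factor of $e$. We do not claim that $6/7$ is optimal in Theorem 5. The recall used there is very long, and we have not tried to shorten it.

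## Appendix: Proof of Proposition 2

We first construct a random two-player contest, called a *duel*. At most one side wins it. Yet, with overwhelming probability, each side can almost certainly defeat a mixed action that the other side chose on the basis of its own payoffs. We then let every pair of players fight a duel.

Write $[n]=\{1,\dots,n\}$. Fix $r=2^q\geq 2$ so large that
$$1-\frac1N-\frac{3N}r>\varepsilon,\tag{5}$$
and let $k\ge q$ be an integer. Put $F=\mathbb F_2^k$ and $Z=\mathbb F_2^q$, and let $H$ be the set of linear maps from $F$ to $Z$. We use the standard hashing property that, for $w\ne w'$ and $h$ uniform in $H$, the probability of $h(w)=h(w')$ is $1/r$.

*Actions.* A *label* is a triple
$$\lambda=(h,\sigma,g)\in H\times(Z\cup\{*\})^k\times[rk].$$
There are $\Lambda=r^k(r+1)^krk$ labels. Put $Q=r2^k\Lambda$.

- A *column* is a pair $(\lambda,p)$, where $\lambda$ is a label and $p\in[Q]$.
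- A *row* is a triple $(l,w,G)$, where $l\in[k]$, $w\in F$, and $G$ is a subset of $[rk]$ with $k$ elements.

Each side has at most $2^{Dk}$ actions, for a constant $D$ that depends only on $r$.

*Payoffs.* Draw, uniformly and independently, a *password* $\pi(\lambda)\in[Q]$ for each label and a *secret* $W=(w_1,\dots,w_k)\in F^k$. A label $(h,\sigma,g)$ is *valid* if $\sigma_l\in\{h(w_l),*\}$ for all $l$, and at most $k/r$ coordinates of $\sigma$ equal $*$.

The row $(l,w,G)$ wins against the column $((h,\sigma,g),p)$ if
$$p\ne\pi(h,\sigma,g),\qquad\text{or}\qquad g\in G,\qquad\text{or}\qquad h(w)=\sigma_l.$$
The column wins if its label is valid and the row does not win.

Let $\alpha$ and $\beta$ be the $0$–$1$ matrices that indicate a win for the row and for the column, respectively. Then $\alpha+\beta\le1$. The matrix $\alpha$ is determined by the passwords. The matrix $\beta$ is determined by $W$ and the passwords of the valid labels. Put
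$$\eta_k:=2^{2k-k^2/r}.$$

**Claim A.** *Let $y$ be a mixed column that is a function of $\beta$. With probability at least $1-\eta_k$, some row wins against $y$ with probability at least $1-1/r$.*

**Proof.** Condition on $W$ and on the passwords of the valid labels. This fixes $y$, and leaves the remaining passwords independent and uniform.

Write $y(\lambda)=\sum_py(\lambda,p)$. Call an invalid label *guessed* if $y(\lambda,\pi(\lambda))>y(\lambda)/r$. At most $r$ values of the password satisfy this inequality. So the invalid labels are guessed independently, each with probability at most $r/Q=2^{-k}/\Lambda$. The probability that $k$ or more are guessed is at most
$$\binom\Lambda k\Big(\frac{2^{-k}}\Lambda\Big)^k\le2^{-k^2}\le\eta_k.$$

Suppose that fewer than $k$ are guessed. Choose $G$ to contain the third component of every guessed label, and play $(l,w_l,G)$ with $l$ uniform in $[k]$. Condition on the label drawn from $y$.

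- If it is valid, the row wins whenever $\sigma_l\ne*$, which has probability at least $1-1/r$.
- If it is guessed, the row wins because $g\in G$.
- Otherwise $p\ne\pi(\lambda)$ with probability at least $1-1/r$, and then the row wins.

Some value of $l$ therefore gives the required row. $\square$

**Claim B.** *Let $x$ be a mixed row that is a function of $\alpha$. With probability at least $1-\eta_k$, some column wins against $x$ with probability at least $1-3/r$.*

**Proof.** Condition on all the passwords. This fixes $x$ and leaves $W$ uniform.

Let $x(l)$ and $x(l,w)$ denote marginal probabilities. Call an index $l$ *exposed* if $x(l,w_l)>x(l)/r$. The indices are exposed independently, each with probability at most $r2^{-k}\le1$. The probability that more than $k/r$ are exposed is at most
$$2^k\,(r2^{-k})^{k/r}\le\eta_k,$$
where we used $r^{1/r}\le2$.

Suppose that at most $k/r$ are exposed. Draw $h\in H$ and $g\in[rk]$ uniformly and independently. Put $\sigma_l=*$ for exposed $l$, and $\sigma_l=h(w_l)$ otherwise. This label is valid; play it with its correct password. The column then wins unless the row $(l,w,G)$, drawn from $x$, satisfies one of the following:

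- $g\in G$;
- $l$ is not exposed and $w=w_l$;
- $w\ne w_l$ and $h(w)=h(w_l)$.

Each of these events has probability at most $1/r$. Some choice of $h$ and $g$ therefore gives the required column. $\square$

**Proof of Proposition 2.** Put
$$k=\Big\lfloor\frac{\log m}{DN}\Big\rfloor,\qquad c=\frac1{2rD^2N^2}.$$
For every pair $i<j$ draw an independent duel, with $i$ choosing the row and $j$ the column. A player has at most $2^{Dk(N-1)}\le m$ ways to choose an action in each of his duels. Fix a map from $A^i$ onto these choices. Let $u^i(a)=1$ if $i$ wins all his duels at $a$, and $u^i(a)=0$ otherwise. Any two players meet in a duel, so
$$\sum_iu^i(a)\le1\qquad\text{for all }a\in A.\tag{6}$$
Moreover, $u^j$ is determined by the matrices that indicate $j$'s own wins.

Take a menu system of size $K\le m^{c\log m}$. We may assume that the menus are nonempty, and list each as $K$ items, with repetitions if needed. Fix players $i\ne j$ and a position in the list. Conditionally on the other duels, the item of $X^j(u^j)$ in that position is a function of $j$'s matrix in his duel with $i$. So is the mixed action that the item induces in that duel. By Claims A and B, except with probability $\eta_k$, player $i$ has a duel action that wins against it with probability at least $1-3/r$.

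The probability of an exception for some $i$, $j$, and position is at most
$$N^2K\eta_k\le N^2\,2^{\,c(\log m)^2+2k-k^2/r}.$$
Since $k^2/r=(2c+o(1))(\log m)^2$, this tends to zero as $m\to\infty$. For large $m$, fix a realization with no exception.

Let $x\in\prod_iX^i(u^i)$. By (6), some player $i$ has $u^i(x)\le1/N$. Let him choose, in his duel with each $j$, an action that wins against $x^j$ with probability at least $1-3/r$. He then wins all his duels with probability at least $1-3N/r$. By (5) his gain exceeds $\varepsilon$, so $x$ is not a Nash $\varepsilon$-equilibrium. $\square$

## References

Althöfer, I. (1994), "On Sparse Approximations to Randomized Strategies and Convex Combinations," *Linear Algebra and its Applications* 199, 339–355.

Babichenko, Y. (2010), "Uncoupled Automata and Pure Nash Equilibria," *International Journal of Game Theory* 39, 483–502.

Babichenko, Y. and A. Rubinstein (2017), "Communication Complexity of Approximate Nash Equilibria," *Proceedings of STOC*; arXiv:1608.06580.

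Briest, P., P. W. Goldberg, and H. Röglin (2008), "Approximate Equilibria in Games with Few Players," arXiv:0804.4524.

Czumaj, A., A. Deligkas, M. Fasoulakis, J. Fearnley, M. Jurdziński, and R. Savani (2015), "Distributed Methods for Computing Approximate Equilibria," arXiv:1512.03315.

Daskalakis, C., A. Mehta, and C. H. Papadimitriou (2006), "A Note on Approximate Nash Equilibria," *Proceedings of WINE*, 297–306.

Daskalakis, C. and C. H. Papadimitriou (2009), "On Oblivious PTAS's for Nash Equilibrium," *Proceedings of STOC*.

Feder, T., H. Nazerzadeh, and A. Saberi (2007), "Approximating Nash Equilibria Using Small-Support Strategies," *Proceedings of EC*, 352–354.

Goldberg, P. W. and A. Pastink (2014), "On the Communication Complexity of Approximate Nash Equilibria," *Games and Economic Behavior* 85, 19–31.

Göös, M. and A. Rubinstein (2018), "Near-Optimal Communication Lower Bounds for Approximate Nash Equilibria," arXiv:1805.06387.

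Hart, S. and A. Mas-Colell (2004), "Stochastic Uncoupled Dynamics and Nash Equilibrium," working paper, October 24.

Hart, S. and A. Mas-Colell (2006), "Stochastic Uncoupled Dynamics and Nash Equilibrium," *Games and Economic Behavior* 57, 286–303.

Hémon, S., M. de Rougemont, and M. Santha (2008), "Approximate Nash Equilibria for Multi-Player Games," *Proceedings of SAGT*.

Jaggard, A. D., N. Lutz, M. Schapira, and R. N. Wright (2014), "Self-Stabilizing Uncoupled Dynamics," arXiv:1403.5791.

Lipton, R. J., E. Markakis, and A. Mehta (2003), "Playing Large Games Using Simple Strategies," *Proceedings of EC*, 36–41.
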